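# SPLIT VARIATIONAL INCLUSION ALGORITHMS WITH SUMMABLE ANCHORING CAN FAIL TO CONVERGE STRONGLY FROM EVERY NONSOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Jung's minimum-norm algorithm for split variational inclusion and fixed point problems in a separable Hilbert space. The anchoring weights are summable or zero, the step sizes lie in a compact subset of $(0,\|A\|^{-2}]$, and the other parameters are bounded and nondegenerate. For the problem $Ax\in Q$, we prove that the algorithm converges strongly for every closed convex set $Q$ meeting the range of $A$ if and only if $A$ has finite rank or is onto. For every other bounded linear operator $A$, we construct one set $Q$ for which strong convergence fails from every starting point that is not already a solution. With a maximal monotone operator in place of $Q$, the same failure occurs for every $A$ of infinite rank. In particular, every separable infinite-dimensional Hilbert space carries a convex function with a Lipschitz gradient and a unique minimizer such that no nonconstant gradient trajectory converges strongly.

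**Keywords.** Alternating projections; Compact operator; CQ algorithm; Split variational inclusion problem; Strong convergence.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, with $H_1$ separable. Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and put $L=\|A\|^2$. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [10] asks for $x\in C$ with $Ax\in Q$. Replacing the normal cones $N_C,N_Q$ by maximal monotone operators $B_1,B_2$ gives the split variational inclusion problem [9, 18]. If a continuous pseudocontractive mapping $T:H_1\to H_1$ is also given, one looks for a point of
$$\Omega=\{x\in H_1: 0\in B_1x,\ 0\in B_2Ax,\ Tx=x\}.$$

In 2002, Byrne [8] introduced the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\eta A^*(I-P_Q)Ax_n\big).\tag{1.1}$$
In 2012, Byrne et al. [9] proved weak convergence of its analogue with resolvents. They, and later Kazmi and Rizvi [15], obtained strong convergence by adding an anchoring term.

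In 2022, Jung [14] gave a general scheme with variable parameters. Its minimum-norm form [14, Corollary 3.2] is
$$\begin{cases}z_n=J^{B_1}_{\lambda_n}\big(x_n-\eta_nA^*(I-J^{B_2}_{\nu_n})Ax_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big((1-\alpha_n)z_n\big),\end{cases}\tag{1.2}$$
where $J^B_\lambda=(I+\lambda B)^{-1}$ and $T_r=J_r^{I-T}$. One hypothesis of Jung's strong convergence theorem is $\sum\alpha_n=\infty$.

This hypothesis is clearly needed to select a prescribed solution. It is less clear whether it is needed when the solution is unique. In an inverse problem, $A$ is given and is usually compact, so weak convergence of $\{x_n\}$ already implies strong convergence of $\{Ax_n\}$. One might therefore hope to dispense with the hypothesis for a sufficiently smoothing $A$, or at least for a well-chosen starting point.

Weak convergence without strong convergence has a long history. Examples were found by Genel and Lindenstrauss [11] for averaged mappings, by Baillon [1] for gradient flows, by Güler [12] for the proximal point algorithm, and by Hundal [13] for alternating projections; see also [3]. In 2026, Bauschke and Tung [4, 5] gave examples for Cesàro means, and Bùi et al. [7] for the Douglas–Rachford algorithm with normal cones. To our knowledge, these constructions neither treat an arbitrarily prescribed $A$ nor exclude all nontrivial strongly convergent orbits. Kopecká and Paszkiewicz [16] obtained divergence from every nonzero point for products of three orthogonal projections, but the order of the factors there depends on the point.

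In this paper, we call the parameters of (1.2) *admissible* if

- (P1) $0\le\alpha_n<1$ and $\sum\alpha_n<\infty$;
- (P2) $\beta_n\ge0$ and $\sup\beta_n<1$;
- (P3) $r_n,\lambda_n,\nu_n$ lie in a compact subset of $(0,\infty)$;
- (P4) $\inf\eta_n>0$ and $\eta_n\le1/L$.

For admissible parameters, $B_1=0$ and $T=I$, we prove a dichotomy. If $A$ has finite rank or is onto, then (1.2) converges strongly on every solvable problem with $B_2=N_Q$. For any other $A$, there is one solvable problem of this type on which it fails from **every nonsolution**, for all admissible parameters at once. If general $B_2$ are allowed, only the operators of finite rank remain on the positive side. We also treat prescribed domain constraints. For $A$ injective and not onto, and $0<\eta\le1/L$, algorithm (1.1) converges strongly for all consistent $Q$ and all starting points exactly when $C$ is boundedly compact.

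Three ingredients come from earlier work. Rotating an orbit into successive orthogonal directions is the idea of [1, 11, 13]. Building counterexamples by prescribing sublevel sets is developed in [6]. Our tracking estimate is a discrete version of Moreau's stability argument for the sweeping process [17]. The new points are to realize the sublevel sets through a prescribed $A$, and to capture every orbit.

## 2. Preliminaries

We write $d_Q$ for the distance to $Q$ and put $a_+=\max\{a,0\}$. A closed set is *boundedly compact* if its closed bounded subsets are compact. We use the following standard facts [2]. The operator $I-T$ is maximal monotone. A maximal monotone operator $B$ has a closed graph and a closed convex zero set, and both $J^B_\lambda$ and $I-J^B_\lambda$ are firmly nonexpansive. Moreover, $J^{N_Q}_\lambda=P_Q$ and $\nabla(\frac12d_Q^2)=I-P_Q$.

The subgradient inequality for $d_Q$ gives
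$$\langle v-P_Qv,\,v-v'\rangle\ge d_Q(v)\big(d_Q(v)-d_Q(v')\big).\tag{2.1}$$
For $R\in H_2$ and $0\le s\le1/L$, expanding the square gives
$$\|x-sA^*R-c\|^2\le\|x-c\|^2-s\big(2\langle R,Ax-Ac\rangle-\|R\|^2\big).\tag{2.2}$$

The first lemma is the usual quasi-Fejér argument.

**Lemma 2.1.** *Let $\Omega\ne\emptyset$, let $\{x_n\}$ be generated by (1.2) with admissible parameters, and put $R_n=(I-J^{B_2}_{\nu_n})Ax_n$. Then:*

(i) *$\{x_n\}$ is bounded and $\sum\|R_n\|^2<\infty$;*

(ii) *every strong cluster point $x$ satisfies $0\in B_2Ax$;*

(iii) *if $\liminf d_\Omega(x_n)=0$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* For $p\in\Omega$ we have $\langle R_n,Ax_n-Ap\rangle\ge\|R_n\|^2$. By (2.2) and convexity of the squared norm,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\beta_n)\eta_n\|R_n\|^2+\alpha_n\|p\|^2 .$$
This gives (i). Part (ii) follows from $R_n/\nu_n\in B_2(Ax_n-R_n)$. Finally, the points $p_m=P_\Omega x_m$ are bounded, and
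$$\|x_n-p_m\|^2\le d_\Omega(x_m)^2+\|p_m\|^2\sum_{i\ge m}\alpha_i\qquad(n\ge m).$$
Under the hypothesis of (iii), $\{x_n\}$ is therefore Cauchy, with limit in $\Omega$. □

From now on, $X$ denotes a separable infinite-dimensional real Hilbert space.

**Lemma 2.2.** *Let $A:X\to H_2$ be bounded, linear and injective, let $w\notin A(X)$, and let $\delta,M>0$.*

(i) *There is $y\in H_2$ with $\|A^*y\|\le\delta$ and $\langle y,w\rangle\ge M$.*

(ii) *For each finite-dimensional subspace $E\subset X$, there is a bounded linear $S:H_2\to E$ with $\|SA-P_E\|\le\delta$.*

*Proof.* If (i) fails, then $|\langle y,w\rangle|\le(M/\delta)\|A^*y\|$ for all $y$, by scaling. The Riesz theorem then gives $x$ with $\langle y,w\rangle=\langle A^*y,x\rangle$ for all $y$. Thus $w=Ax$, a contradiction.

For (ii), take an orthonormal basis $\{e_i\}$ of $E$. Since $A^*$ has dense range, we can choose $A^*y_i$ arbitrarily close to $e_i$. Put $Sv=\sum_i\langle v,y_i\rangle e_i$. □

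Next we describe a motion that carries a whole subspace into one ray. Let $P$ be the orthogonal projection onto a finite-dimensional subspace $E\subset X$. Let $e\perp E$ be a unit vector, and let $k\ge1$. With $\theta_\tau=\pi(\tau-1)/2$, define
$$g_\tau(x)=\begin{cases}-\langle x,e\rangle-k(1-\tau),&0\le\tau\le1,\\ \|Px\|\sin\theta_\tau-\langle x,e\rangle\cos\theta_\tau,&1\le\tau\le2.\end{cases}\tag{2.3}$$
Each $g_\tau$ is convex and $1$-Lipschitz, satisfies $g_\tau(0)\le0$, and depends only on the projection onto $E\oplus\mathbb Re$. Put
$$D_\tau=\{q:\|q\|\le k,\ g_s(q)\le0\text{ for }0\le s\le\tau\},\qquad \ell(q)=\big(\|Pq\|^2+\langle q,e\rangle_+^2\big)^{1/2}.$$
The sets $D_\tau$ are convex and contain $0$, and $D_0$ is the whole ball of radius $k$.

Define $\Psi_\tau$ on $D_0$ for $\tau\le1$, and on $D_1$ for $\tau>1$, as follows. If $g_\tau(q)\le0$, put $\Psi_\tau q=q$. Otherwise put
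$$\Psi_\tau q=\begin{cases}q+g_\tau(q)e,&\tau\le1,\\ q-Pq-\langle q,e\rangle e+\ell(q)\Big(\cos\theta_\tau\dfrac{Pq}{\|Pq\|}+\sin\theta_\tau\,e\Big),&\tau>1.\end{cases}$$
In the second case $Pq\ne0$, because $\langle q,e\rangle\ge0$ and $g_\tau(q)>0$.

**Lemma 2.3.** *Let $\sigma\le\tau$ both lie in $[0,1]$ or both lie in $[1,2]$. Let $q\in D_\sigma$ and $\|p\|\le k$. Then:*

(i) *$\Psi_\tau q\in D_\tau$, $\ell(\Psi_\tau q)=\ell(q)$, and $P\Psi_\tau q$ lies on the segment $[0,Pq]$;*

(ii) $\|p-\Psi_\tau q\|^2\le\|p-q\|^2+4k(\tau-\sigma)\big(g_\sigma(p)_++2k(\tau-\sigma)\big)$.

*Proof.* On $[0,1]$, the map $\Psi_\tau$ raises the $e$-coordinate to $-k(1-\tau)\le0$ if it is smaller. This gives (i) in that case.

On $[1,2]$, a point with $Pq=0$ belongs to $D_2$ and does not move. If $Pq\neq0$, write
$$Pq+\langle q,e\rangle e=\ell(q)(\cos\phi\;\omega+\sin\phi\;e),\qquad \omega=Pq/\|Pq\|,\quad 0\le\phi<\pi/2 .$$
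Then $g_s(q)=\ell(q)\sin(\theta_s-\phi)$ for $s\ge1$, and $\Psi_\tau$ replaces $\phi$ by $\max\{\phi,\theta_\tau\}$. This proves (i).

For (ii), consider the continuous path $q(s)=\Psi_sq$, $\sigma\le s\le\tau$, which starts at $q$. While it moves, the derivative of $\|p-q(s)\|^2$ equals $2k\,g_s(p)$ if $s<1$. If $s>1$, it equals
$$\pi\ell(q)\big(\sin\theta_s\langle p,\omega\rangle-\cos\theta_s\langle p,e\rangle\big)\le\pi\ell(q)\,g_s(p).$$
Thus the derivative is at most $4k\,g_s(p)_+$ almost everywhere. Since $s\mapsto g_s(p)$ is $2k$-Lipschitz, integration gives (ii). □

Only the following properties of the algorithms will matter.

**Definition 2.4.** Let $f:X\to[0,\infty)$ be convex with $f(0)=0$. We call $\{x_n\}$ a *descent sequence* for $f$ if $f(x_n)\to0$ and one can write
$$x_{n+1}=(1-a_n)x_n',\qquad 0\le a_n<1,\quad\sum a_n<\infty,$$
so that, for some constant $K\ge1$ and all $n$,

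- (D1) $\|x_n'-c\|\le\|x_n-c\|$ whenever $f(c)\le f(x_n)/K$;
- (D2) $f(x_n')\ge f(x_n)/K$.

Taking $c=0$ shows that $\|x_{n+1}\|\le\|x_n'\|\le\|x_n\|$.

## 3. Iterative Algorithms with Summable Anchoring

We begin with the construction. Its $k$th stage rotates the component of an orbit in a finite-dimensional space $E_k$ into a new direction, with very little loss of norm. Each constraint also leaves a small margin at the origin. An orbit that meets a constraint keeps a component of the size of this margin, and all later losses together are much smaller.

**Theorem 3.1.** *Let $A:X\to H_2$ be bounded, linear, injective and not onto. Let $Z\subset X$ be a closed convex set containing a weakly null sequence $\{v_i\}$ with $\|v_i\|=2\rho$, where $0<\rho\le1$ (for instance, $Z=X$). Then there is a closed convex set $Q\subset H_2$ such that $f=d_Q\circ A$ vanishes exactly at $0$, is $\frac12\|A\|$-Lipschitz, and has the following properties.*

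(a) *Every descent sequence for $f$ with $x_0\ne0$ satisfies $\lim\|x_n\|>0$.*

(b) *Suppose that $\|x_0-v_1/2\|\le\rho/2$, that $f(x_n)\to0$, and that $\|x_{n+1}-c\|\le\|x_n-c\|$ for all $c\in Z$ with $f(c)\le f(x_n)/2$. Then $\lim\|x_n\|>0$.*

*If $A$ is compact, there is also a compact convex $Q$ with all these properties, except possibly the stated Lipschitz bound.*

*Proof.* Note that $0\in Z$, since $Z$ is weakly closed. Fix a unit vector $w\notin A(X)$ and a dense sequence $\{\xi_i\}$ in $X$. Put
$$b_k=2^{-3^k},\qquad\varepsilon_k=10k\sqrt{b_k},\qquad t_*=\min\{1,\|A\|/2\}.$$
Since $b_{k+1}=b_k^3$,
$$\sum_{i>k}\varepsilon_i=o(b_k).\tag{3.1}$$
Choose $k_0\ge2$ with $\sum_{k\ge k_0}\varepsilon_k<\rho/2$, and put $u_{k_0}=v_1/2$. The proof has six steps.

**Step 1. Construct $Q$.**

For $k\ge k_0$ and $1\le j\le2/b_k$, in lexicographic order, we define convex Lipschitz functions $h_{k,j}$ on $H_2$, called *constraints*, and positive numbers $t_{k,j}$, called *levels*. Each $h_{k,j}\circ A$ will depend on only finitely many continuous linear functionals.

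At the beginning of stage $k$, choose a finite-dimensional subspace $E_k$, with orthogonal projection $P_k$, such that:

- $E_k$ contains $\xi_1,\dots,\xi_k,u_k$, and also $E_{k-1}$ and $e_{k-1}$ if $k>k_0$;
- $h(Ax)=h(AP_kx)$ for all $x$ and all constraints $h$ of earlier stages;
- $\|A(I-P_k)\|\le k^{-2}$, if $A$ is compact.

Since $P_kv_i\to0$ as $i\to\infty$, there are an index $i$ and a unit vector $e_k\perp E_k$ such that $u_{k+1}:=v_i/2$ satisfies
$$\|u_{k+1}-\rho e_k\|\le b_k^2/2.\tag{3.2}$$
In stage $k$, the symbols $g_\tau,D_\tau,\Psi_\tau,\ell$ refer to $E_k,e_k,k$. By Lemma 2.2(ii), choose $S_k:H_2\to E_k\oplus\mathbb Re_k$ with
$$\|S_kA-P_{E_k\oplus\mathbb Re_k}\|\le b_k/(2k).$$

To define $h_{k,j}$, let $t$ be the level chosen last, or $t=t_*$ if there is none. By Lemma 2.2(i), choose $y$ with
$$\|A^*y\|\le b_k/(2k),\qquad\langle y,w\rangle\ge\|S_k\|+2kt^{-3},$$
and put
$$h_{k,j}(v)=g_{jb_k}(S_kv)+\langle y,v\rangle-2b_k .$$
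Then $h_{k,j}(0)\le-2b_k$. For $x\in X$, $v\in H_2$ and $s\ge0$, we have
$$|h_{k,j}(Ax)+2b_k-g_{jb_k}(x)|\le b_k\|x\|/k,\tag{3.3}$$
$$h_{k,j}(v+Ax-sw)\le h_{k,j}(v)+2\|x\|-2kst^{-3}.\tag{3.4}$$
In particular, $h_{k,j}\circ A$ is $2$-Lipschitz. Let $\Lambda\ge1$ be a common Lipschitz constant on $H_2$ of all constraints up to and including $h_{k,j}$, and put
$$t_{k,j}=\min\{t/2,\ b_{k+1}^2/\Lambda\}.$$

This completes the recursion. Write $t_k$ for the last level of stage $k$, and define
$$Q=\{v\in H_2:h_{k,j}(v)\le0\text{ for all }k,j\}.$$
This set is closed and convex, and it contains $0$.

**Step 2. Locate the sublevel sets of $f$.**

Call $x$ *$(k,j)$-feasible* if $\|x\|\le k$ and $h(Ax)\le0$ for all constraints up to and including $h_{k,j}$. For such $x$, we have $Ax-t_{k,j}^3w\in Q$. Indeed, by (3.4), subtracting $t_{k,j}^3w$ increases no constraint. It decreases each later constraint $h$ by at least $2k$, and $h(Ax)\le2k$. Hence
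$$x\text{ is }(k,j)\text{-feasible}\ \Longrightarrow\ f(x)\le t_{k,j}^3\le t_{k,j}/k.\tag{3.5}$$
In the other direction, the choice of $t_{k,j}$ gives
$$f(x)\le t_{k,j}\ \Longrightarrow\ h(Ax)\le b_{k+1}^2\text{ for all }h\text{ up to and including }h_{k,j}.\tag{3.6}$$

If $f(x)=0$ and $k\ge\max\{k_0,\|x\|\}$, then (3.3) with $j=2/b_k$ gives $\|P_kx\|=g_2(x)\le3b_k$. Thus $x=0$. Also, (3.4) shows that $Q+Ax-t_*\|x\|w\subset Q$ for every $x$. Therefore $f$ is $t_*$-Lipschitz.

**Step 3. Show that orbits follow the motion of Lemma 2.3.**

Let $Y=X$ or $Y=Z$. Let $\{x_n\}$ be as in Definition 2.4, but require (D1) only for $c\in Y$ and do not require (D2).

For $j\ge1$, let $n(k,j)$ be the first $n$ with $f(x_n)\le t_{k,j}$. Put $n(k_0,0)=0$, $n(k+1,0)=n(k,2/b_k)$ and $n_k=n(k,0)$. These indices are nondecreasing in lexicographic order.

Fix $k\ge\max\{k_0,K,\|x_0\|\}$, and write
$$b=b_k,\qquad N=2/b,\qquad p_j=x_{n(k,j)},\qquad\gamma_j=\prod_{n(k,j-1)\le n<n(k,j)}(1-a_n).$$
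Let $q_0$ satisfy
$$\|q_0\|\le k,\qquad h(Aq_0)\le-b^2\ \text{ for all constraints of stages before }k.\tag{3.7}$$
For $1\le j\le N$, define $c_j=\Psi_{jb}q_{j-1}$ and $q_j=\gamma_jc_j$. We claim that, if $d_Y(c_j)\le b^2/2$ for all $j$, then
$$\|x_{n_{k+1}}-q_N\|\le\|x_{n_k}-q_0\|+8k\sqrt b.\tag{3.8}$$

Since $1/b$ is an integer, Lemma 2.3 applies on each interval $[(j-1)b,jb]$. By induction, $c_j,q_j\in D_{jb}$ and $P_kc_j\in[0,P_kq_0]$. Convexity and (3.7) then give $h(Ac_j)\le-b^2$ for constraints of earlier stages. By (3.3), also $h_{k,i}(Ac_j)\le-b$ for $i\le j$.

The point $\tilde c_j=P_Yc_j$ has norm at most $k$, because $0\in Y$. Since each $h\circ A$ is $2$-Lipschitz, $\tilde c_j$ is $(k,j)$-feasible. Thus (3.5) and convexity give
$$\gamma\tilde c_j\in Y,\qquad f(\gamma\tilde c_j)\le t_{k,j}/K<f(x_n)/K$$
for $0\le\gamma\le1$ and $n<n(k,j)$. For these $\gamma$ and $n$, condition (D1) yields
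$$\|x_{n+1}-(1-a_n)\gamma\tilde c_j\|\le\|x_n-\gamma\tilde c_j\|.$$
Iterating from $n(k,j-1)$ to $n(k,j)$, we get $\|p_j-\gamma_j\tilde c_j\|\le\|p_{j-1}-\tilde c_j\|$. Consequently,
$$\|p_j-q_j\|\le\|p_{j-1}-c_j\|+b^2.\tag{3.9}$$

Next, $g_{(j-1)b}(p_{j-1})\le4b$. For $j=1$, this holds because $\|p_0\|\le k$. For $j\ge2$, it follows from (3.3) and (3.6). Lemma 2.3(ii) and $k\ge2$ now give
$$\|p_{j-1}-c_j\|^2\le\|p_{j-1}-q_{j-1}\|^2+16k^2b^2.\tag{3.10}$$
From (3.9) and (3.10), induction gives
$$\|p_j-q_j\|\le\big(\|p_0-q_0\|^2+16k^2b^2j\big)^{1/2}+jb^2 .$$
Taking $j=2/b$ proves (3.8).

**Step 4. Prove (a).**

Take $Y=X$ and $k\ge\max\{k_0,K,\|x_0\|\}$. The point $q_0=(1-b_k)x_{n_k}$ satisfies (3.7). Indeed, for each constraint $h$ of an earlier stage, (3.6) gives
$$h\big((1-b_k)Ax_{n_k}\big)\le(1-b_k)b_k^2+b_kh(0)\le-b_k^2.\tag{3.11}$$

Put $m_k=\|P_kx_{n_k}\|$. By Lemma 2.3(i),
$$\|P_{k+1}q_N\|\ge\ell(q_N)=\gamma_1\cdots\gamma_N\,\ell(q_0)\ge\gamma_1\cdots\gamma_N(1-b_k)m_k .$$
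Since $m_k\le k$ and $\|x_{n_k}-q_0\|\le kb_k$, it follows from (3.8) that
$$m_{k+1}\ge m_k\prod_{n_k\le n<n_{k+1}}(1-a_n)-\varepsilon_k.\tag{3.12}$$

It remains to find an initial value that exceeds the subsequent errors. Since $x_0\ne0$, we have $f(x_0)>t_k$ for all large $k$. For such $k$, put $n=n_{k+1}-1\ge0$. By (D2),
$$f(x_n')\ge f(x_n)/K>t_k/k .$$
Since $\|x_n'\|\le k$, (3.5) shows that $h(Ax_n')>0$ for some constraint $h$ of a stage at most $k$. The function $h\circ A$ is $2$-Lipschitz, depends only on the projection onto $E_{k+1}$, and is at most $-2b_k$ at $0$. Hence $\|P_{k+1}x_n'\|>b_k$, and so
$$m_{k+1}>(1-a_n)b_k .$$
Iterating (3.12), we obtain, for every $l>k$,
$$\|x_{n_l}\|\ge m_l\ge b_k\prod_{i=0}^\infty(1-a_i)-\sum_{i>k}\varepsilon_i .$$
The infinite product is positive. By (3.1), we can fix $k$ so that the right side is positive.

By (D2), $x_n\ne0$ implies $x_n'\neq0$ and hence $x_{n+1}\ne0$. Thus $f(x_n)>0$ for all $n$, and $n_l\to\infty$. Since $\|x_n\|$ is nonincreasing, (a) follows.

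**Step 5. Prove (b).**

Use Step 3 with $Y=Z$, $K=2$, $a_n=0$ and $q_0=u_k$. All $k\ge k_0$ are allowed, because $\|x_0\|\le2$.

Condition (3.7) holds for $k=k_0$, as there are no earlier constraints. For every constraint $h$ of a stage at most $k$, we have $h(A\rho e_k)\le-b_k$. For stage $k$ this follows from (3.3), and for earlier stages from $e_k\perp E_k$. By (3.2),
$$h(Au_{k+1})\le-b_k+b_k^2\le-b_{k+1}^2 .$$
Thus (3.7) holds at every stage.

Since $u_k\in E_k$ and $\|u_k\|=\rho$, each $c_j$ has the form $\cos\theta\;u_k+\rho\sin\theta\;e_k$ with $0\le\theta\le\pi/2$, and $q_N=\rho e_k$. The point $\cos\theta\;u_k+\sin\theta\;u_{k+1}$ is a convex combination of $0,2u_k,2u_{k+1}\in Z$. Hence $d_Z(c_j)\le b_k^2/2$ by (3.2). Now (3.8) gives
$$\|x_{n_{k+1}}-u_{k+1}\|\le\|x_{n_k}-u_k\|+\varepsilon_k .$$
Therefore, with $\delta=\rho/2-\sum_{k\ge k_0}\varepsilon_k>0$,
$$\|x_{n_k}-u_k\|\le\rho-\delta,\qquad\text{so}\qquad\langle x_{n_k},u_k\rangle\ge\rho\delta .$$
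The $e_k$ are orthonormal, so $\{u_k\}$ is weakly null by (3.2). It follows that $n_k\to\infty$. Since $\|x_n\|$ is nonincreasing, $\lim\|x_n\|\ge\delta$.

**Step 6. Treat compact $A$.**

Let $W_k$ be the set of all points $Ax-t_{k,j}^3w$, where $1\le j\le2/b_k$ and $x$ is $(k,j)$-feasible. Each $W_k$ is relatively compact.

If $x$ is $(k+1,j)$-feasible, then (3.3), applied to the last constraint of stage $k$, gives $\|P_kx\|\le4b_k$. Hence
$$\|Ax\|\le4\|A\|b_k+(k+1)k^{-2}.$$
Thus $\sup_{v\in W_k}\|v\|\to0$. The union of the $W_k$ is therefore relatively compact, and its closed convex hull $Q'$ is compact.

We have $0\in Q'\subset Q$. The function $d_{Q'}\circ A$ is convex, vanishes exactly at $0$, and satisfies (3.5) and (3.6). Steps 3–5 use no other property of $f$, so they apply to $Q'$. □

We now apply the construction to algorithm (1.2).

**Theorem 3.2.** *Let $B_1=0$ and $T=I$, and let $\{x_n\}$ be generated by (1.2) with admissible parameters.*

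(i) *Suppose that $\Omega\ne\emptyset$. If $A$ has finite rank, or if $A$ is onto and $B_2=N_Q$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

(ii) *Suppose that $A$ has infinite rank and is not onto. There is a closed convex set $Q$, depending only on $A$, such that $B_2=N_Q$ gives $\Omega=\ker A$ and*
$$x_0\notin\Omega\ \Longrightarrow\ \inf_nd_\Omega(x_n)>0\ \text{ and }\{x_n\}\text{ has no strong cluster point}.\tag{3.13}$$
*If $A$ is compact, there is a compact convex $Q$ with the same properties for all admissible parameters satisfying $\sup(1-\beta_n)\eta_n<1/L$.*

(iii) *Suppose that $A$ has infinite rank. There is a $1$-Lipschitz gradient $B_2$ of a convex function, depending only on $A$, such that $\Omega=\ker A$ and (3.13) holds.*

*Proof.* (i) If $A$ has finite rank, the bounded sequence $\{x_n\}$ lies in the finite-dimensional space $\mathbb Rx_0+A^*(H_2)$. Apply Lemma 2.1(ii) and (iii).

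If $A$ is onto and $B_2=N_Q$, the open mapping theorem gives a constant $\kappa$ with $d_\Omega(x)\le\kappa\,d_Q(Ax)$ for all $x$. Apply Lemma 2.1(i) and (iii).

For (ii) and (iii), put $X=(\ker A)^\perp$. The sequence $\{P_Xx_n\}$ is generated by the same algorithm for $A|_X$, which has the same norm and range as $A$. By Lemma 2.1(ii), every strong cluster point of $\{x_n\}$ lies in $\Omega$. It thus suffices to assume $H_1=X$, and to prove that $\Omega=\{0\}$ and that $\lim\|x_n\|>0$ when $x_0\ne0$.

We can write (1.2) as $x_{n+1}=(1-a_n)x_n'$, where
$$x_n'=x_n-s_nA^*R_n,\qquad a_n=(1-\beta_n)\alpha_n,\qquad s_n=\frac{(1-\beta_n)(1-\alpha_n)\eta_n}{1-a_n}\le(1-\beta_n)\eta_n .$$

(ii) Take $Q$ and $f$ from Theorem 3.1. Then $f(x_n)=\|R_n\|\to0$. If $f(c)\le f(x_n)/2$, then (2.1) gives $\langle R_n,Ax_n-Ac\rangle\ge\frac12\|R_n\|^2$. By (2.2), condition (D1) holds with any $K\ge2$.

Moreover, $\|x_n'-x_n\|\le s_n\|A\|f(x_n)$. The Lipschitz bound on $f$ gives $f(x_n')\ge f(x_n)/2$. For the compact set $Q$, the function $f$ is still $\|A\|$-Lipschitz, so $f(x_n')\ge(1-s_nL)f(x_n)$, and $\sup s_nL<1$. In both cases (D2) holds, and Theorem 3.1(a) applies.

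(iii) Apply Theorem 3.1 to the operator $x\mapsto(Ax,0)$ from $X$ to $H_2\times\mathbb R$, which is not onto. With the resulting set $Q$, put
$$\varphi(v)=d_Q(v,0),\qquad B_2=\nabla\big(\tfrac12\varphi^2\big).$$
Then $f=\varphi\circ A$ and $\Omega=\{0\}$. Both $\varphi$ and $B_2$ are $1$-Lipschitz, and $\|B_2v\|\le\varphi(v)$.

Let $y_n=J^{B_2}_{\nu_n}Ax_n$, so that $R_n=Ax_n-y_n=\nu_nB_2y_n$. With $K=1+\sup\nu_n$,
$$f(x_n)\le\varphi(y_n)+\|R_n\|\le K\varphi(y_n).$$
Convexity gives
$$\tfrac12\varphi(v)^2\ge\tfrac12\varphi(y_n)^2+\nu_n^{-1}\langle R_n,v-y_n\rangle\qquad(v\in H_2).\tag{3.14}$$
We use (3.14) three times.

- For $v=0$, it shows that $\varphi(y_n)\to0$, since $R_n\to0$ and $\{y_n\}$ is bounded. Thus $f(x_n)\to0$.
- For $v=Ac$ with $f(c)\le f(x_n)/K$, it gives $\langle R_n,Ax_n-Ac\rangle\ge\|R_n\|^2$. Then (2.2) gives (D1).
- For $v=Ax_n'$, the inner product equals $\|R_n\|^2-s_n\|A^*R_n\|^2\ge0$. Hence $f(x_n')\ge\varphi(y_n)$, which gives (D2).

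Theorem 3.1(a) completes the proof. □

Averaging the iterates does not restore strong convergence.

**Corollary 3.3.** *In Theorem 3.2(ii), suppose that $\alpha_n=0$ for all $n$ and $x_0\notin\Omega$. Then the means $\bar x_M=M^{-1}\sum_{n<M}x_n$ do not converge strongly.*

*Proof.* Again we may assume that $A$ is injective. Use the notation of the proof of Theorem 3.1. For large $k$, the point $q=(1-b_{k+1})x_{n_{k+1}}$ satisfies $f(q)\le t_k^3$, by (3.11) and (3.5).

The map $I-s_nA^*(I-P_Q)A$ is nonexpansive and moves $q$ by at most $t_k^3/\|A\|$. With $M_k=\lceil t_k^{-5/2}\rceil$, it follows that
$$\|x_n-q\|\le kb_{k+1}+M_kt_k^3/\|A\|=o(1)\qquad(n_{k+1}\le n<M_k).$$
Also $n_{k+1}\le t_k^{-2}\sum_nf(x_n)^2=o(M_k)$. Hence $\|\bar x_{M_k}\|\to\lim\|x_n\|>0$. But $f(\bar x_M)\to0$ by convexity, so the only possible strong limit is $0$. □

The next result allows $B_1$ and $T$ to be prescribed as well as $A$.

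**Theorem 3.4.** *Let $A$ be injective and not onto, and suppose that $Z=B_1^{-1}0\cap Fix(T)$ is not boundedly compact. Then there are a closed convex set $Q$ and a ball $U$ of positive radius, centered in $Z$, with the following property. For $B_2=N_Q$, the set $\Omega$ is a singleton, and (1.2) has no strong cluster point for any $x_0\in U$ and any admissible parameters with $\alpha_n\equiv0$.*

*Proof.* Some sequence in $Z$ converges weakly to a point $z\in Z$ and stays a positive distance from it. Moving its terms towards $z$, we obtain a weakly null sequence $\{v_i\}\subset Z-z$ with $\|v_i\|=2\rho$, where $0<\rho\le1$.

Apply Theorem 3.1 to $Z-z$, obtaining $Q_0$ and $f$. Put $Q=Az+Q_0$, so that $A^{-1}Q=\Omega=\{z\}$. Let $U$ be the ball with center $z+v_1/2$ and radius $\rho/2$.

By Lemma 2.1, $f(x_n-z)\to0$. The maps $J^{B_1}_{\lambda_n}$ and $T_{r_n}$ are nonexpansive and fix every point of $Z$. Hence (2.1) and (2.2) give $\|x_{n+1}-c\|\le\|x_n-c\|$ whenever $c\in Z$ and $f(c-z)\le f(x_n-z)/2$. Theorem 3.1(b) yields $\lim\|x_n-z\|>0$. By Lemma 2.1(ii), there is no strong cluster point. □

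**Corollary 3.5.** *Let $A$ be injective and not onto, let $C$ be nonempty, closed and convex, and let $0<\eta\le1/L$. Algorithm (1.1) converges strongly for every $x_0$ and every closed convex $Q$ meeting $A(C)$ if and only if $C$ is boundedly compact.*

*Proof.* Take $B_1=N_C$, $T=I$ and $\alpha_n=\beta_n=0$. Necessity follows from Theorem 3.4. If $C$ is boundedly compact, then $\{x_n\}$ has a strong cluster point in $C$, and Lemma 2.1 applies. □

Taking $A$ to be the inclusion of a hyperplane gives versions of the classical counterexamples in which every nontrivial orbit fails.

**Corollary 3.6.** *Identify $X$ with the hyperplane $X\times\{0\}$ of $X\times\mathbb R$. There is a closed convex set $Q\subset X\times\mathbb R$ with $Q\cap X=\{0\}$ such that the following holds for $F=\frac12d_Q^2|_X$. For every $x_0\in X\setminus\{0\}$, none of the following converges strongly:*

(i) *the alternating projections $(P_XP_Q)^nx_0$, or their Cesàro means;*

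(ii) *the gradient method $x_{n+1}=x_n-\eta_n\nabla F(x_n)$, with $\inf\eta_n>0$ and $\eta_n\le1$;*

(iii) *the proximal point algorithm $x_{n+1}=J^{\nabla F}_{\nu_n}x_n$, with $\nu_n$ in a compact subset of $(0,\infty)$;*

(iv) *the solution of $\dot x=-\nabla F(x)$ with $x(0)=x_0$.*

*Proof.* Let $Q$ and $f$ be given by Theorem 3.1 for the inclusion $A:X\to X\times\mathbb R$. Then $\nabla F=A^*(I-P_Q)A$, and $P_XP_Q=I-\nabla F$ on $X$. Parts (i) and (ii) follow from Theorem 3.2(ii) and Corollary 3.3. Part (iii) is Theorem 3.2(iii) for the identity of $X$, with $\eta_n=1$ and $\alpha_n=\beta_n=0$. The operator constructed there is $B_2=\nabla F$.

For (iv), we have $0\ge\frac d{dt}F(x(t))\ge-2F(x(t))$. Hence $f(x(t))\ge f(x(n))/3$ on $[n,n+1]$. Also,
$$\frac d{dt}\,\frac12\|x(t)-c\|^2\le F(c)-F(x(t)).$$
Taking $c=0$ shows that $F(x(t))\to0$. The same two inequalities give (D1) and (D2) for $\{x(n)\}$, with $K=3$ and $a_n=0$. Theorem 3.1(a) applies. □

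**Remark 3.7.**

1) In the examples of Theorem 3.2, the inequality $\|x_{n+1}\|\le(1-(1-\beta_n)\alpha_n)\|x_n\|$ holds without summability of $\{\alpha_n\}$. Thus, under the remaining parameter conditions, an orbit starting outside $\Omega$ converges strongly if and only if $\sum\alpha_n=\infty$. When $A$ is injective, condition (C2) of [14, Corollary 3.2] is therefore necessary on one uniquely solvable problem, for every nonzero starting point.

2) The gap in (3.13) cannot be uniform over $\|x_0\|\ge1$. Suppose that $A^{-1}Q=\{0\}$ and $0<\eta<1/L$, and put $F=\frac12(d_Q\circ A)^2$. The map $\Phi=I-\eta\nabla F$ is onto by the contraction principle. Given $x\ne0$, choose $x^{(n)}$ with $\Phi^nx^{(n)}=x$. The standard gradient estimate $F(x)\le\|x^{(n)}\|^2/(2\eta n)$ forces $\|x^{(n)}\|\to\infty$. Yet the orbit of $x^{(n)}$ has limiting norm at most $\|x\|$, which can be arbitrarily small.

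3) Failure from every nonsolution in Theorem 3.2 is proved for $B_1=0$ and $T=I$. For prescribed $B_1$ and $T$, Theorem 3.4 asserts failure only on a ball of starting points. We make no claim for the general viscosity term of [14, Theorem 3.1].
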